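# When does stochastic approximation with fast Markov switching have a diffusion limit?

Claude

*Autonomous unpublished manuscript*

**Abstract** We study a stochastic approximation algorithm with constant step size $\mu$, modulated by a Markov chain on $m_0$ states whose transition matrix may degenerate as $\mu\to0$. The updates are smooth and Lipschitz, the observation noise is bounded and uniformly mixing, and the averaged dynamics are globally exponentially stable. The chain is assumed to be fast, in that it reaches a reference state in $o(1/\mu)$ steps, and to satisfy a logarithmic condition on its rarest transitions. Along subsequences, the centered and scaled errors converge in finite-dimensional distributions to an Ornstein–Uhlenbeck process driven by a Brownian motion and a compensated compound Poisson process. The jumps are absent if and only if an explicit energy ratio tends to zero. For fast irreducible chains with matrix $P+\varepsilon Q$, where $P$ may be reducible and $\varepsilon=c\mu^\gamma$, jumps are possible exactly when $\gamma=1/k$ for an integer $2\le k\le 2m_0/3$. Under these assumptions, the results extend the diffusion limit of Yin, Ion and Krishnamurthy and correct its covariance.

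**Keywords** Stochastic approximation · Regime switching · Two time scales · Diffusion limit · Jump diffusion

**Mathematics Subject Classification** 62L20 · 60J10 · 60F17 · 60G51

## 1 Introduction

### 1.1 Motivation

This paper concerns the algorithm

$$x_{n+1}=x_n+\mu f(x_n,\xi_n,\theta_n),\tag{1.1}$$

where $\xi_n$ is observation noise and $\theta_n$ is a finite Markov chain describing the current regime. If the regime changes faster than the algorithm adapts, the iterates settle near the root of an averaged function. We ask how they fluctuate about that root.

Yin, Ion and Krishnamurthy [16, Theorem 4] stated a diffusion limit on the scale $\sqrt\mu$. Their transition matrix is $P+\varepsilon Q$, with $P$ irreducible and aperiodic and $\mu\ll\varepsilon=\mu^{1/2+\Delta}$. All regimes must have the same root and a common Liapunov function.

Irreducibility of $P$ means that the chain forgets its past in a bounded number of steps. It excludes, for instance, a channel with rare fades that last many samples but still end well within the adaptation time $1/\mu$. We allow general matrices $P^\mu$, different roots in different regimes, and unstable regimes. Under assumptions (A1)–(A3) of Sect. 2, we obtain three results.

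1. We identify the center and scale of the errors and all their subsequential limits. The limits are jump diffusions whose jump measures are limits of phase-type measures. Every phase-type measure occurs in some model (Theorem 2).
2. We give a necessary and sufficient condition for the limit to be a diffusion (Theorem 2).
3. For fast irreducible matrices $P+\varepsilon Q$ with $\varepsilon=c\mu^\gamma$, we determine exactly which exponents $\gamma$ permit jumps (Theorem 3).

Thus a bounded, fast and ergodic environment can produce non-Gaussian errors. This already happens for a scalar LMS algorithm with three regimes.

### 1.2 Perspective

*Gaussian approximation.* For a fixed ergodic noise process, the diffusion limit is classical [11]. Recent work makes it quantitative. Wang et al. [15] obtained a Wasserstein bound of order $\sqrt\mu\log(1/\mu)$, and Zhang and Xie [18] and Seo [14] obtained the optimal order $\sqrt\mu$. These results keep the Markov kernel fixed as $\mu\to0$. We do not prove a Wasserstein rate. We determine when a Gaussian approximation remains valid for a kernel that varies with $\mu$, and what replaces it otherwise.

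*Context.* Matrices $I+\varepsilon Q$ with $\varepsilon$ of order $\mu$ lead to switching limits [17]. The same matrices, including the range $\varepsilon=\mu^\gamma$ with $1/2<\gamma<1$, are considered for sign algorithms in [8]. Jump limits in stochastic approximation are known to arise from infinite variance [3] and from random projections [12]. Neither is present here.

For occupation counts in triangular arrays of finite Markov chains, the study of non-Gaussian limit laws goes back to Dobrushin [4] and Meshalkin [13]. Jumps caused by rare long interruptions are also familiar in queueing [9]. Our proofs use trace chains and Dirichlet forms as in metastability theory [1], Doeblin's regeneration method, and Gordin's martingale approximation [6]. The contributions here are the limit theorem for the nonlinear recursion on its intrinsic scale, the energy criterion, and the exact set of exceptional exponents.

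### 1.3 Outline

Sect. 2 states the assumptions and defines the center and scale. Sect. 3 proves convergence of the iterates. Sect. 4 contains the error bounds and the main theorems. Sect. 5 treats iterate averaging. Sect. 6 gives an example and discusses the assumptions.

## 2 Problem formulation and algorithm

Throughout, $\mu\to0$ along a sequence, and estimates are asserted for small $\mu$. The letter $K$ denotes constants independent of $\mu$ and of the time indices. A prime denotes transposition, and $\|X\|=(\mathbb E|X|^2)^{1/2}$. We omit integer parts in expressions such as $t/\mu$.

### 2.1 Markov chain $\theta_n$

Let $\theta_n$ have state space $\mathcal M=\{1,\dots,m_0\}$, transition matrix $P^\mu=(p^\mu_{ij})$, and any initial distribution. Write $\mathbb P_i,\mathbb E_i$ for the chain started at $i$. Put

$$H_{\mathcal S}=\min\{n\ge0:\theta_n\in\mathcal S\},\qquad H_1=H_{\{1\}},\qquad \tau_\mu=1+\max_i\mathbb E_iH_1 .$$

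If $\tau_\mu<\infty$, the stationary distribution $\nu^\mu$ is unique. Define the stationary fluxes

$$F_{ij}=\nu_i^\mu p_{ij}^\mu,\qquad \Phi(\mathcal S)=\sum_{i\in\mathcal S,\,j\notin\mathcal S}F_{ij}.$$

**(A1)** The following conditions hold.

(a) $\mu\tau_\mu\to0$, $P^\mu\to P$, and $\nu^\mu\to\nu$ with $\nu_1>0$.

(b) $F_{ij}/\mu\to\lambda_{ij}\in[0,\infty]$ for all $i,j$. Let the *core* $\mathcal C$ be the component of state 1 in the undirected graph that joins $i,j$ when $\lambda_{ij}+\lambda_{ji}=\infty$. Define $\mathcal D\supset\mathcal C$ in the same way using $\lambda_{ij}+\lambda_{ji}>0$, and put $\mathcal R=\mathcal D\setminus\mathcal C$.

(c) $\Phi(\mathcal D)=o(\mu/\log(1/\mu))$.

**Remark 1** Apart from $\mu\tau_\mu\to0$ and (c), these conditions can always be arranged by relabeling and passing to a subsequence. By construction, $\Phi(\mathcal C)=O(\mu)$ and $\Phi(\mathcal D)=o(\mu)$, so (c) asks only for an extra logarithm. The matrix $P$ may be reducible or periodic.

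The *trace chain* is the sequence of states that $\theta_n$ visits in $\mathcal D$. It is an irreducible Markov chain with matrix $\widetilde P=(\tilde p_{ij})$ and stationary distribution $\pi=\nu^\mu(\cdot\mid\mathcal D)$. Its fluxes are $\widetilde F_{ij}=\pi_i\tilde p_{ij}$, and its hitting times do not exceed those of $\theta_n$. We write $\pi(g)=\sum_i\pi_ig(i)$.

**Lemma 1** *Assume (A1).*

(i) *If $\nu^\mu(g)=0$, then $\chi_g(i)=\mathbb E_i\sum_{k<H_1}g(\theta_k)$ solves $\chi_g-P^\mu\chi_g=g$, and*
$$\mathbb E_i\Big|\sum_{k<n}g(\theta_k)\Big|^2\le4n\tau_\mu|g|_\infty^2 .$$
*The same holds for the trace chain, with $\pi$ and $\widetilde P$.*

(ii) *$\nu^\mu(\mathcal M\setminus\mathcal C)\le K\mu\tau_\mu$, $\pi\to\nu$, and $\widetilde F_{ij}/\mu\to\lambda_{ij}$ for $i,j\in\mathcal D$.*

(iii) *For $n_1,n\ge1/\mu$, we have $\mathbb P(\theta_{n_1}\notin\mathcal C)\le K\mu\tau_\mu$ and*
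$$\mathbb P\big(\theta_k\notin\mathcal D\text{ for some }k\in[n_1,n_1+n]\big)\le\mu\tau_\mu+Kn\Phi(\mathcal D).$$

*Proof* (i) The equation holds off state 1 by the Markov property. It holds at state 1 because both sides have mean zero under $\nu^\mu$. Hence $|\sum_{k<l}(P^\mu)^kg|\le2\tau_\mu|g|_\infty$ for all $l$. Now expand the square and condition on the earlier index.

(ii) Let $1\in\mathcal S$. Decomposing the stationary chain at its last visit to $\mathcal S$ gives

$$\sum_{l\notin\mathcal S}\nu_l^\mu g(l)=\sum_{i\in\mathcal S,\,j\notin\mathcal S}F_{ij}\,\mathbb E_j\sum_{k<H_{\mathcal S}}g(\theta_k).\tag{2.1}$$

Taking $g=1$ and $\mathcal S=\mathcal C$ proves the first two claims. The third follows from $0\le\nu_i^\mu\tilde p_{ij}-F_{ij}\le\Phi(\mathcal D)$.

(iii) The chain visits state 1 during $[n_1-1/\mu,n_1]$, except with probability at most $\mu\tau_\mu$. From that visit on, use $\mathbb P_1\le\mathbb P_{\nu^\mu}/\nu_1^\mu$, together with (ii) for the first bound and a union bound over exits from $\mathcal D$ for the second. □

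For a function $g$ on $\mathcal D$, define its energy by

$$\mathcal E(g)=\sum_{i,j\in\mathcal D}\widetilde F_{ij}|g(j)-g(i)|^2=2\pi\big(g'(g-\widetilde Pg)\big).\tag{2.2}$$

The second equality uses only stationarity.

**Lemma 2** *Assume (A1). There is a sequence $\delta_\mu\to0$ such that, whenever $g(1)=0$,*

$$\max_{\mathcal D}|g|^2\le K\mathcal E(g)/\mu,\qquad\max_{\mathcal C}|g|^2\le\delta_\mu\mathcal E(g)/\mu .$$

*If $b\ge0$ and $\pi(b)=O(\mu)$, then for the trace chain $a(i)=\mathbb E_i\sum_{k<H_1}b(\theta_k)$ satisfies $\max_{\mathcal D}a\le K$ and $\max_{\mathcal C}a\to0$.*

*Proof* On each edge, $|g(j)-g(i)|^2\le\mathcal E(g)/(\widetilde F_{ij}+\widetilde F_{ji})$. Sum along a path from state 1 in the graph defining $\mathcal D$ or $\mathcal C$.

Next, $a(1)=0$ and $a-\widetilde Pa=b$ off state 1. Thus (2.2) gives $\mathcal E(a)\le K\mu\max a$. The first inequality yields $(\max a)^2\le K\max a$, and the second then yields $\max_{\mathcal C}a\to0$. □

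### 2.2 Stochastic approximation algorithm

Consider (1.1) with a fixed $x_0\in\mathbb R^d$. Neither $f$ nor the law of $\{\xi_n\}$ depends on $\mu$.

**(A2)** The functions $f(0,\cdot,\cdot)$ and $f_x$ are bounded, and $f_x$ is Lipschitz in $x$, uniformly in the other variables. The random vectors $\xi_n$, $n\in\mathbb Z$, are stationary and independent of $\{\theta_n\}$. With $\mathcal G_n=\sigma(\xi_k:k\le n)$,

$$|\mathbb P(B\mid\mathcal G_n)-\mathbb P(B)|\le\psi_l\quad\text{for }B\in\sigma(\xi_k:k\ge n+l),\qquad\sum_{l\ge0}\psi_l<\infty .$$

We take $\psi_l$ nonincreasing. Put $\widehat f(x,i)=\mathbb Ef(x,\xi_0,i)$, $\tilde f=f-\widehat f$, and $\overline f=\sum_i\nu_i\widehat f(\cdot,i)$.

**(A3)** There are a root $x_*$ of $\overline f$, a constant $\lambda_0>0$, and a function $V$ with Lipschitz gradient such that

$$K^{-1}|x-x_*|^2\le V(x)\le K|x-x_*|^2,\qquad V_x'(x)\overline f(x)\le-\lambda_0V(x).$$

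Let $A=\overline f_x(x_*)$. Differentiating the flow of $\dot x=\overline f(x)$ at $x_*$ gives $|e^{At}|\le Ke^{-\lambda_0t/2}$. In particular, $A$ is invertible. By the implicit function theorem, $\sum_{i\in\mathcal D}\pi_i\widehat f(\cdot,i)$ has a unique root $x_*^\mu$ near $x_*$, and $x_*^\mu\to x_*$. This root is our center.

To define the scale, let

$$h(i)=\widehat f(x_*^\mu,i),\qquad \chi-\widetilde P\chi=h\ \text{ on }\mathcal D,\quad\chi(1)=0,\qquad s_\mu^2=\mu\big(1+\mathcal E(\chi)\big).\tag{2.3}$$

Since $\mathcal E(\chi)=2\pi(\chi'h)\le K\tau_\mu$, we have $\mu\le s_\mu^2\le K\mu\tau_\mu\to0$.

## 3 Convergence analysis

The two lemmas below apply to (1.1) driven, from some time $n_1$ on, by either the original chain or the trace chain. Denote the driving chain by $\theta_n$ and its stationary distribution by $p$. Let $\mathcal F_n$ be generated by $\mathcal G_{n-1}$ and the history of the chain up to step $n$. The starting point $x_{n_1}$ is square integrable and $\mathcal F_{n_1}$-measurable.

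### 3.1 Averaging

**Lemma 3** *Assume (A1) and (A2). Let $g(\xi,i)$ be bounded, possibly depending on an $\mathcal F_n$-measurable parameter, and put $\overline g=\sum_ip_i\mathbb Eg(\xi_0,i)$, with the parameter held fixed. Then*

$$\mathbb E\Big[\Big|\sum_{k=n}^{n+L-1}\big(g(\xi_k,\theta_k)-\overline g\big)\Big|^2\,\Big|\,\mathcal F_n\Big]\le KL\tau_\mu|g|_\infty^2 .$$

*The factor $\tau_\mu$ can be omitted if $\mathbb Eg(\xi_0,i)=0$ for every $i$.*

*Proof* In the latter case, condition also on the whole path of the chain. The product of the terms with indices $k\le l$ then has conditional mean at most $K\psi_{l-k}|g|^2_\infty$ in absolute value. In general, subtract $\mathbb Eg(\xi_0,i)$ and apply Lemma 1(i) to $\mathbb Eg(\xi_0,i)-\overline g$. □

### 3.2 Moment bounds

The next lemma bounds the error by the noise accumulated at the center over one adaptation time.

**Lemma 4** *Assume (A1)–(A3). Put $e_n=x_n-x_*^\mu$ and $W_{n,k}=\mu\sum_{l=n}^{k-1}f(x_*^\mu,\xi_l,\theta_l)$. There is $c_0>0$ such that, if $\|W_{n,k}\|\le r$ whenever $n_1\le n\le k\le n+1/\mu$, then*

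$$\|e_n\|\le K\big(e^{-c_0\mu(n-n_1)}\|e_{n_1}\|+r\big),\qquad n\ge n_1 .$$

*Proof* Let $G(e,\xi,i)=f(x_*^\mu+e,\xi,i)-f(x_*^\mu,\xi,i)$. It is Lipschitz in $e$ and vanishes at $e=0$. By (A2), its average satisfies

$$|\overline G(e)-\overline f(x_*+e)|\le K\big(|p-\nu|+|x_*^\mu-x_*|\big)|e|=o(1)|e| .$$

Let $L=\delta/\mu$ with $0<\delta\le1$. Since $e_k-e_n=W_{n,k}+\mu\sum_{l=n}^{k-1}G(e_l,\xi_l,\theta_l)$, Gronwall's inequality gives

$$\|e_k-e_n\|\le K(r+\delta\|e_n\|),\qquad n\le k\le n+L.\tag{3.1}$$

Replace $e_l$ by $e_n$ in the sum and apply Lemma 3. This yields

$$e_{n+L}=e_n+\delta\overline f(x_*+e_n)+R_n,\qquad\|R_n\|\le Kr+(K\delta^2+o(1))\|e_n\| .$$

The function $\widetilde V(e)=V(x_*+e)^{1/2}$ is comparable to $|e|$. It is Lipschitz because $|V_x(x_*+e)|\le K|e|$. By (A3) and Taylor's formula,

$$\|\widetilde V(e_{n+L})\|\le\big(1-\lambda_0\delta/2+K\delta^2+o(1)\big)\|\widetilde V(e_n)\|+Kr .$$

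Fix $\delta$ so that the factor is at most $1-\lambda_0\delta/4$ for small $\mu$. Iterate, and use (3.1) within blocks. □

**Theorem 1** *Under (A1)–(A3), the algorithm (1.1) satisfies*

$$\|x_n-x_*^\mu\|\le K\big(e^{-c_0\mu n}+\sqrt{\mu\tau_\mu}\big),\qquad n\ge0.$$

*Proof* Since $\pi(h)=0$, Lemma 1(ii) gives $|\nu^\mu(h)|\le K\mu\tau_\mu$. By Lemma 3, we may take $r=K\sqrt{\mu\tau_\mu}$ in Lemma 4. □

## 4 Rate of convergence

We assume (A1)–(A3) in Sects. 4.1–4.3. In Sects. 4.1 and 4.2, $\theta_n$ denotes the trace chain.

### 4.1 Error bounds

Set

$$\eta=\mu h/s_\mu,\qquad\phi=\mu\chi/s_\mu,\qquad\Delta_{ij}=\phi(j)-\phi(i).$$

Then $|\eta|\le K\sqrt\mu$ and $\mathcal E(\phi)\le\mu$. Lemma 2 gives

$$\max_{\mathcal D}|\phi|\le K,\qquad\max_{\mathcal C}|\phi|\to0.\tag{4.1}$$

The process $M_n=\sum_{k<n}\eta(\theta_k)+\phi(\theta_n)-\phi(\theta_0)$ is a martingale with bounded increments. The covariance of an increment from state $i$ is

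$$v(i)=\sum_j\tilde p_{ij}\Delta_{ij}\Delta_{ij}'-\eta(i)\eta(i)' .$$

Define

$$q(i)=I_{\{i\in\mathcal C\}}\sum_{j\in\mathcal R}\tilde p_{ij},\qquad b(i)=q(i)+\sum_j\tilde p_{ij}|\Delta_{ij}|^2 .$$

Then $\operatorname{tr}v\le b$ and $\pi(b)\le K\mu$. From now on, $a$ is the function associated with this $b$ in Lemma 2.

We use two standard inequalities. First, let $\Lambda$ be a sum of nonnegative adapted terms. Suppose that at every time the conditional mean of the remaining sum, including the current term, is at most $a^*$. Ordering the indices and conditioning successively gives Kac's bound

$$\mathbb E\Lambda^m\le m!\,(a^*)^{m-1}\mathbb E\Lambda .\tag{4.2}$$

Second, let $N$ be a martingale starting at zero, with increments bounded by $\alpha$ and total predictable quadratic variation $\langle N\rangle$. Rosenthal's inequality [7, Theorem 2.12] gives

$$\mathbb E|N_\infty|^4\le K\big(\mathbb E\langle N\rangle^2+\alpha^2\,\mathbb E\langle N\rangle\big).\tag{4.3}$$

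**Lemma 5** *Let $S=\sum_{k<H_1}\eta(\theta_k)$ and $J=\sum_{k<H_{\mathcal C}}\eta(\theta_k)$. The following hold uniformly in $0\le m\le n$.*

(i) *For $i\in\mathcal D$, we have $\mathbb E_i|S|^4+\mathbb E_i|J|^4\le K$ and $\mathbb E_i|\sum_{k=m}^{n-1}\eta(\theta_k)|^2\le K+K\mu(n-m)$.*

(ii) *For $i\in\mathcal C$, we have $\mathbb E_i|S|^2=o(1)$, $\mathbb P_i(\theta_n\in\mathcal R)=o(1)$, and $\mathbb E_i|\sum_{k=m}^{n-1}\eta(\theta_k)|^2\le o(1)+K\mu(n-m)$.*

*Proof* We have $S=\phi(\theta_0)+M_{H_1}$ and

$$J=\phi(\theta_0)+M_{H_{\mathcal C}}-\phi(\theta_{H_{\mathcal C}}).\tag{4.4}$$

The fourth moment bounds follow from (4.1)–(4.3) with $\Lambda=\sum_{k<H_1}b(\theta_k)$. Also, $\mathbb E_i|S|^2\le|\phi(i)|^2+a(i)$.

Splitting at $H_1$ and using $\mathbb P_1\le\mathbb P_\pi/\pi_1$ gives

$$\mathbb E_i|M_n-M_m|^2\le a(i)+(n-m)\pi(b)/\pi_1 .$$

For $i\in\mathcal C$, the same splitting and $q\le b$ give $\mathbb P_i(\theta_n\in\mathcal R)\le a(i)+\pi(\mathcal R)/\pi_1=o(1)$. Hence $\mathbb E_i|\phi(\theta_n)|^2=o(1)$. The remaining assertions follow from the definition of $M_n$. □

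**Corollary 1** *If (1.1) is driven by the trace chain from time $n_1$ on, then*

$$\|x_n-x_*^\mu\|\le K\big(e^{-c_0\mu(n-n_1)}\|x_{n_1}-x_*^\mu\|+s_\mu\big).$$

*Proof* Write $f(x_*^\mu,\xi,i)=h(i)+\tilde f(x_*^\mu,\xi,i)$. By Lemmas 5(i) and 3, Lemma 4 applies with $r=K(s_\mu+\sqrt\mu)\le 2Ks_\mu$. □

### 4.2 Limit of the noise

Let $\Gamma_l(i,j)=\mathbb E\tilde f(x_*,\xi_0,i)\tilde f(x_*,\xi_l,j)'$. The Gaussian part of the limit is described by

$$\Sigma_\xi=\sum_i\nu_i\Gamma_0(i,i)+\sum_{l\ge1}\sum_{i,j}\nu_i(P^l)_{ij}\big[\Gamma_l(i,j)+\Gamma_l(i,j)'\big],\tag{4.5}$$

$$\Sigma_\theta^\mu=\frac1\mu\Big[\sum_{i,j\in\mathcal C}\widetilde F_{ij}\Delta_{ij}\Delta_{ij}'-\pi(\eta\eta')\Big],\qquad\Sigma^\mu=\frac{\mu}{s_\mu^2}\Sigma_\xi+\Sigma_\theta^\mu .\tag{4.6}$$

These matrices are bounded. Excursions from the core are described by

$$\Pi^\mu=\frac1\mu\sum_{i\in\mathcal C,\,j\in\mathcal R}\widetilde F_{ij}\,\mathbb P_j(J\in\cdot),\qquad
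\beta_\mu=\frac{\sum_{(i,j)\notin\mathcal C\times\mathcal C}\widetilde F_{ij}|\chi(j)-\chi(i)|^2}{1+\mathcal E(\chi)} .\tag{4.7}$$

Thus $\beta_\mu$ measures the share of energy on transitions that do not stay in the core. By Lemma 5, the measures $\Pi^\mu$ have bounded masses and bounded fourth moments.

**Lemma 6** *We have*

$$\int yy'\,\Pi^\mu(dy)=\frac1\mu\sum_{(i,j)\notin\mathcal C\times\mathcal C}\widetilde F_{ij}\Delta_{ij}\Delta_{ij}'+o(1).\tag{4.8}$$

*In particular, $\int|y|^2\Pi^\mu(dy)=\beta_\mu+o(1)$. Let $\sigma$ be the first positive time at which the chain is in state 1, and put $Y=\sum_{k<\sigma}\eta(\theta_k)$. For each $z\in\mathbb R^d$,*

$$\frac{\pi_1}\mu\,\mathbb E_1\big(e^{\mathrm iz'Y}-1\big)=-\frac12z'\Sigma_\theta^\mu z+\int\big(e^{\mathrm iz'y}-1-\mathrm iz'y\big)\Pi^\mu(dy)+o(1).\tag{4.9}$$

*Proof* *Step 1: second moments.* By (4.1) and (4.4),

$$\mathbb E_jJJ'=\phi(j)\phi(j)'+\mathbb E_j\sum_{k<H_{\mathcal C}}v(\theta_k)+o(1).$$

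Multiply by $\widetilde F_{ij}/\mu$ and sum over $i\in\mathcal C$, $j\in\mathcal R$. Since $\phi(j)=\Delta_{ij}+o(1)$ for such pairs, the first term gives their contribution to (4.8). By (2.1) for the trace chain, the second gives $\mu^{-1}\sum_{l\in\mathcal R}\pi_lv(l)$. This is the contribution of the transitions starting in $\mathcal R$, up to $\mu^{-1}\sum_{l\in\mathcal R}\pi_l|\eta(l)|^2\le K\pi(\mathcal R)\to0$.

*Step 2: the part of a cycle inside the core.* Start the chain at state 1. Put

$$\rho=\sigma\wedge H_{\mathcal R},\qquad U=\sum_{k<\rho}\eta(\theta_k),\qquad\Lambda=\sum_{k<\rho}b(\theta_k).$$

Then $\mathbb E_1\Lambda\le\pi(b)/\pi_1\le K\mu$. Before time $\rho$, the conditional mean of the remaining sum is at most $K\mu+\max_{\mathcal C}a=o(1)$. By (4.2), $\mathbb E_1\Lambda^2+\mathbb E_1\Lambda^4=o(\mu)$.

Let $\phi_c=\phi I_{\mathcal C}$. Since $\phi_c(\theta_0)=\phi_c(\theta_\rho)=0$,

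$$U=\sum_{k<\rho}\big[\phi_c(\theta_{k+1})-\widetilde P\phi_c(\theta_k)\big]-\sum_{k<\rho}\sum_{j\in\mathcal R}\tilde p_{\theta_kj}\,\phi(j).$$

The first sum is a stopped martingale with increments $o(1)$ and predictable quadratic variation at most $K\Lambda$. The second has norm at most $K\Lambda$. Therefore (4.3) gives

$$\mathbb E_1|U|^4=o(\mu).\tag{4.10}$$

*Step 3: cycles that leave the core.* Let $B=\{H_{\mathcal R}<\sigma\}$. A cycle contains on average $\widetilde F_{ij}/\pi_1$ transitions from $i$ to $j$, so $\mathbb P_1(B)=O(\mu)$. The mean number of exits from the core after the first is at most $\mathbb P_1(B)\max_{\mathcal C}a=o(\mu)$. Hence, for $j\in\mathcal R$,

$$\pi_1\mathbb P_1(B,\ \theta_\rho=j)=\sum_{i\in\mathcal C}\widetilde F_{ij}+o(\mu).\tag{4.11}$$

On $B$, write $Y=U+J_1+S_1$, where $J_1$ is the sum over the first excursion in $\mathcal R$ and $S_1$ is the sum over the rest of the cycle. By (4.10), the Cauchy–Schwarz inequality and Lemma 5,

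$$\mathbb E_1[|U|^2+|S_1|^2;B]=o(\mu),\qquad\mathbb E_1[|J_1|^2;B]=O(\mu).\tag{4.12}$$

*Step 4: the characteristic function.* Let $g(y)=e^{\mathrm iz'y}-1-\mathrm iz'y+\frac12(z'y)^2$. Then $|g(y)|\le K|y|^3$ and $|\nabla g(y)|\le K|y|$. Off $B$ we have $Y=U$, so

$$\mathbb E_1[|g(Y)|;B^c]\le K\big(\mathbb E_1|Y|^2\,\mathbb E_1|U|^4\big)^{1/2}.$$

Since $Y=M_\sigma$, we have $\mathbb E_1Y=0$ and $\mathbb E_1YY'=\pi(v)/\pi_1=O(\mu)$. The last display is therefore $o(\mu)$. On $B$, (4.12) lets us replace $g(Y)$ by $g(J_1)$ at a cost $o(\mu)$. By (4.11),

$$\frac{\pi_1}\mu\mathbb E_1\big(e^{\mathrm iz'Y}-1\big)=-\frac{z'\pi(v)z}{2\mu}+\int g\,d\Pi^\mu+o(1).$$

Substituting (4.8) proves (4.9). □

Every sequence $\mu\to0$ has a subsequence along which

$$\Sigma^\mu\to\Sigma,\qquad\Pi^\mu\to\Pi\ \text{ weakly},\tag{4.13}$$

with $\Pi$ a finite measure. The fourth moment bound then gives $\beta_\mu\to\int|y|^2\Pi(dy)$.

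**Lemma 7** *Suppose that (4.13) holds and that the trace chain starts in $\mathcal C$. Then*

$$w^\mu(t)=\frac\mu{s_\mu}\sum_{k<t/\mu}f(x_*^\mu,\xi_k,\theta_k)$$

*converges in finite-dimensional distributions to the Lévy process $\ell$ with*

$$\log\mathbb Ee^{\mathrm iz'\ell(1)}=-\frac12z'\Sigma z+\int\big(e^{\mathrm iz'y}-1-\mathrm iz'y\big)\Pi(dy).\tag{4.14}$$

*If $\beta_\mu\to0$, it converges weakly in the Skorohod space $D([0,\infty):\mathbb R^d)$.*

*Proof* It suffices to consider further subsequences along which $\mu/s_\mu^2$, and hence $\Sigma_\theta^\mu$, converges. Write $w^\mu=w_\theta^\mu+(\sqrt\mu/s_\mu)w_\xi^\mu$, where

$$w^\mu_\theta(t)=\sum_{k<t/\mu}\eta(\theta_k),\qquad w_\xi^\mu(t)=\sqrt\mu\sum_{k<t/\mu}\tilde f(x_*^\mu,\xi_k,\theta_k).$$

*Step 1: the switching part.* The sums $Y_1,Y_2,\dots$ over successive cycles from state 1 are independent copies of $Y$. Let $C$ count the visits to state 1 before time $t/\mu$. The difference $w_\theta^\mu(t)-\sum_{j\le C}Y_j$ consists of two sums of type $S$, started at times $0$ and $t/\mu$. Both tend to zero in $L^2$ by Lemma 5.

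By Lemma 1(i), $\mu C-\pi_1t\to0$ in probability. Since $\mathbb E_1|Y|^2=O(\mu)$, Kolmogorov's maximal inequality lets us replace $C$ by $\pi_1t/\mu$. Now (4.9) gives finite-dimensional convergence to a Lévy process $\ell_\theta$, whose exponent is the limit of the right side of (4.9).

Suppose that $\beta_\mu\to0$. Then $\ell_\theta$ is a Brownian motion. Also, $|\Delta_{ij}|^2\le K\beta_\mu$ on every edge of the graph defining $\mathcal D$ that is not inside $\mathcal C$. Hence $\max_{\mathcal D}|\phi|\to0$, and $w_\theta^\mu(t)$ is uniformly close to $M^\mu(t)=M_{t/\mu}$. For $\kappa>0$, Doob's inequality and the $L^2$ bound give

$$\limsup_{\mu\to0}\mathbb P\Big(\sup_{r\le\delta}|M^\mu(t+r)-M^\mu(t)|\ge2\kappa\Big)\le\kappa^{-1}\mathbb E\big(|\ell_\theta(\delta)|-\kappa\big)^+=o(\delta).$$

Summing over a grid of mesh $\delta$ proves tightness.

*Step 2: the observation noise.* Fix the path of the chain, and put $g_k=\tilde f(x_*,\xi_k,\theta_k)$. Define

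$$d_{k,l}(i)=\mathbb E[\tilde f(x_*,\xi_{k+l},i)\mid\mathcal G_k]-\mathbb E[\tilde f(x_*,\xi_{k+l},i)\mid\mathcal G_{k-1}],\qquad D_k=\sum_{l\ge0}d_{k,l}(\theta_{k+l}).$$

Since $|d_{k,l}|\le K\psi_l$, the $D_k$ are bounded martingale differences. Moreover, $D_k=g_k+R_k-R_{k-1}$, where $R_k=\sum_{l\ge1}\mathbb E[g_{k+l}\mid\mathcal G_k]$ is bounded. The same decomposition applies to $\tilde f(x_*^\mu,\cdot)-\tilde f(x_*,\cdot)$, which is uniformly $o(1)$. By Doob's inequality, we may therefore replace $x_*^\mu$ by $x_*$ in $w_\xi^\mu$.

We claim that $\mu\sum_{k<t/\mu}D_kD_k'\to t\Sigma_\xi$ in probability. Truncating $D_k$ at $l\le m$ causes a uniform error at most $K\sum_{l>m}\psi_l$. After truncation and centering, each matrix entry is a finite sum of terms $\mu\sum_kc_kZ_k$. Here the $c_k$ are indicators determined by the path, and $Z_k$ is a bounded, centered, stationary functional of the noise. Mixing gives $\mathbb EZ_0Z_k\to0$. These terms thus tend to zero in $L^2$, uniformly over paths.

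For the fixed path, the mean of $\mu\sum_{k<t/\mu}D_kD_k'$ is $\mu\sum_{k,l<t/\mu}\mathbb Eg_kg_l'+O(\sqrt\mu)$. Since $|\Gamma_l|\le K\psi_l$, the claim reduces to

$$\mu\sum_{k<t/\mu}I_{\{\theta_k=i,\,\theta_{k+l}=j\}}\to t\nu_i(P^l)_{ij}\quad\text{in probability, for each }l\ge0.\tag{4.15}$$

The variables $I_{\{\theta_k=i\}}[I_{\{\theta_{k+l}=j\}}-(\widetilde P^l)_{ij}]$ are centered and uncorrelated at lags greater than $l$. Also, $\nu_i^\mu|(\widetilde P^l)_{ij}-((P^\mu)^l)_{ij}|\le l\Phi(\mathcal D)$. With Lemma 1, these facts prove (4.15) for $i,j\in\mathcal D$. For other pairs both sides vanish.

A sequence of martingales with uniformly vanishing increments, whose quadratic variations converge in probability to $t\Sigma_\xi$, converges weakly to Brownian motion with covariance $t\Sigma_\xi$ [5, Theorem 7.1.4]. Apply this along subsequences on which (4.15) holds almost surely for all $l$ and all rational $t$. The conditional law of $w_\xi^\mu$ given the chain then converges in probability to this Brownian law. Since that law is nonrandom, the two parts of $w^\mu$ converge jointly to independent limits. □

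### 4.3 Diffusion and jump-diffusion limits

We return to the original chain. Let $N_\mu=\log(1/\mu)/(c_0\mu)$, take any integers $n_\mu\ge N_\mu$, and define

$$u^\mu(t)=\frac{x_{n_\mu+t/\mu}-x_*^\mu}{s_\mu}.$$

A *phase-type measure* is a finite nonnegative multiple of the law of $\int_0^\zeta\omega(Z_t)\,dt$. Here $Z$ is a continuous-time chain on finitely many transient states, called phases, $\zeta$ is its absorption time, and $\omega$ takes values in $\mathbb R^d$. For nonnegative $\omega$, these laws were introduced by Kulkarni [10].

**Theorem 2** *Assume (A1)–(A3). Every sequence $\mu\to0$ has a subsequence satisfying (4.13). Along any sequence satisfying (4.13), the following hold.*

(i) *The finite-dimensional distributions of $u^\mu$ converge to those of the stationary solution of*

$$du=Au\,dt+d\ell,\tag{4.16}$$

*with $\ell$ given by (4.14). The limit is not identically zero if $\Sigma_\xi\ne0$ or $s_\mu^2/\mu\to\infty$.*

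(ii) *These three statements are equivalent: $u$ is Gaussian; $\beta_\mu\to0$; $u^\mu$ converges weakly in $D([0,\infty):\mathbb R^d)$ with the usual $J_1$ topology. They hold if $\mathcal R=\emptyset$ or $\mu\tau_\mu^2\to0$.*

(iii) *$\Pi$ is a weak limit of phase-type measures with at most $m_0-1$ phases.*

*Conversely, let $A$ be stable, $\Sigma$ nonnegative definite, and $\Pi$ a phase-type measure with $m_0-1$ phases. There is a model on $m_0$ states satisfying (A1)–(A3) in which $(s_\mu/\sqrt\mu)\,u^\mu$ converges in finite-dimensional distributions to the corresponding stationary solution of (4.16).*

*Proof* *Step 1: passage to the trace chain.* Fix $T_0,T>0$ and put $n_1=n_\mu-N_\mu+1/\mu$. From time $n_1$ on, drive the algorithm by the successive states that $\theta_n$ visits in $\mathcal D$. By Lemma 1(iii), the probability that this changes an iterate before time $n_\mu+T/\mu$ is at most

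$$\mu\tau_\mu+K(N_\mu+T/\mu)\Phi(\mathcal D)\to0 .$$

We may therefore work with the modified iterates. Theorem 1 gives $\|x_{n_1}\|\le K$, and Corollary 1 then gives

$$\sup_{t\ge-T_0}\|u^\mu(t)\|\le K\tag{4.17}$$

for small $\mu$, with $K$ independent of $T_0$.

Now let $w^\mu$ be the noise sum of Lemma 7 started at time $n_\mu-T_0/\mu$, so that $w^\mu(-T_0)=0$. At that time the chain is in $\mathcal C$ with probability tending to one. Hence Lemma 7 applies. By Lemmas 3 and 5, the Lipschitz property of $f$, and (4.17),

$$\|w^\mu(t)-w^\mu(r)\|+\|u^\mu(t)-u^\mu(r)\|\le K|t-r|^{1/2}+o(1),\tag{4.18}$$

uniformly for $t,r\in[-T_0,T]$ with $|t-r|\le1$.

*Step 2: linearization.* Constants in this step may depend on $T_0$ and $T$. With $u_k=e_k/s_\mu$,

$$u_{k+1}=u_k+\mu A_ku_k+\frac\mu{s_\mu}f(x_*^\mu,\xi_k,\theta_k),\qquad A_k=\int_0^1f_x(x_*^\mu+re_k,\xi_k,\theta_k)\,dr .$$

Consequently,

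$$u^\mu(t)=u^\mu(-T_0)+\int_{-T_0}^tAu^\mu(r)\,dr+w^\mu(t)+R^\mu(t),\tag{4.19}$$

where $R^\mu$ is the partial sum process of $\mu(A_k-A)u_k$, up to end terms of size $K\mu\max_k|u_k|$. The end terms have mean $O(\sqrt\mu)$ by (4.17).

We show that $\mathbb E\sup_{[-T_0,T]}|R^\mu|\to0$. Replacing $A_k$ by $f_x(x_*,\xi_k,\theta_k)$ costs at most $K(s_\mu+|x_*^\mu-x_*|)$. Divide $[-T_0,T]$ into intervals of length $\delta$, and freeze $u_k$ at each left endpoint. By (4.18), this costs $K\sqrt\delta+o(1)$.

Each complete interval now contributes $o(1)$, by Lemma 3 and $\sum_i\pi_i\widehat f_x(x_*,i)\to A$. An incomplete interval contributes at most $K\delta$ times the maximum of $|u^\mu|$ over the endpoints. By (4.17), this product has mean at most $K\sqrt\delta$. Letting $\mu\to0$ and then $\delta\to0$ proves the claim.

*Step 3: proof of (i).* Solving (4.19) gives

$$u^\mu(t)=e^{A(t+T_0)}u^\mu(-T_0)+w^\mu(t)+\int_{-T_0}^tAe^{A(t-r)}w^\mu(r)\,dr+o(1),\tag{4.20}$$

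uniformly on $[-T_0,T]$ in probability. By (4.18), the integral can be approximated by Riemann sums. Lemma 7 then shows that the sum of the two terms containing $w^\mu$ converges in finite-dimensional distributions to $\int_{-T_0}^te^{A(t-r)}d\ell(r)$.

The supremum over $t\ge0$ of the first term has mean at most $Ke^{-\lambda_0T_0/2}$. Letting $T_0\to\infty$ and using the converging-together theorem [2, Theorem 4.2] gives the limit

$$u(t)=\int_{-\infty}^te^{A(t-r)}d\ell(r).$$

Finally, (4.6) and (4.8) give

$$\mathbb E|\ell(1)|^2=\lim_{\mu\to0}\frac{\operatorname{tr}\Sigma_\xi+\mathcal E(\chi)-\pi(|h|^2)}{1+\mathcal E(\chi)} .$$

Since $v\ge0$, we have $\pi(|h|^2)\le\min\{K,\mathcal E(\chi)\}$. The limit is therefore positive in both stated cases.

*Step 4: proof of (ii).* The process $u$ is Gaussian exactly when $\Pi$ has no mass off the origin. By Lemma 6, this is equivalent to $\beta_\mu\to0$. In that case $w^\mu$ converges weakly to a continuous process, and the argument of Step 3 gives weak convergence of $u^\mu$.

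Conversely, $|u_{k+1}-u_k|\le K\sqrt\mu+K\mu|u_k|$. Any $J_1$ limit is therefore continuous, which forces $\Pi$ to vanish off the origin.

If $\mathcal R=\emptyset$, then $\beta_\mu=0$. In general, $|J|\le K\sqrt\mu H_{\mathcal C}$, so Lemma 6 and (4.2) give

$$\beta_\mu\le K\mu\max_j\mathbb E_jH_{\mathcal C}^2+o(1)\le K\mu\tau_\mu^2+o(1).\tag{4.21}$$

*Step 5: proof of (iii) and the converse.* Multiply the summands of $J$ by independent exponential variables of mean one. This turns $\Pi^\mu$ into a phase-type measure with phases $\mathcal R$. The mean square change in $J$ is at most $\tau_\mu\max|\eta|^2\le K\mu\tau_\mu\to0$, which proves (iii).

For the converse, label the phases $2,\dots,m_0$. Let $\lambda_j$ be the mass of $\Pi$ times the initial probability of phase $j$, and put $p^\mu_{1j}=\mu\lambda_j$. From each phase, let the off-diagonal transition probabilities be $\sqrt\mu$ times the rates of $Z$, with absorption leading to state 1. Take

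$$f(x,\xi,i)=Ax+\xi+\omega(i),\qquad\omega(1)=0,$$

where the $\xi_n$ are bounded, centered and i.i.d. with covariance $\Sigma$.

Then $\tau_\mu=O(\mu^{-1/2})$, $\mathcal C=\{1\}$, $\mathcal R$ is the set of reachable phases, and $\Phi(\mathcal D)=0$. Condition (A3) holds with a quadratic $V$. Moreover, $h=\omega+O(\sqrt\mu)$ and $\sqrt\mu\chi$ converges, so $s_\mu/\sqrt\mu$ has a finite limit. On the time scale $\mu^{-1/2}$, an excursion converges to $Z$. Thus $(s_\mu/\sqrt\mu)J$ converges in law to $\int_0^\zeta\omega(Z_t)dt$, while $(s_\mu^2/\mu)\Sigma^\mu\to\Sigma$. Part (i) finishes the proof. □

**Remark 2** Suppose that $P$ is irreducible and $\widehat f(x_*,i)=0$ for all $i$, as in [16]. Then $\tau_\mu=O(1)$, $\mathcal C=\mathcal M$, $x_*^\mu=x_*$ and $s_\mu=\sqrt\mu$. Theorem 2 gives a diffusion limit with noise covariance $\Sigma_\xi$. This limit does not depend on the subsequence, and it needs neither aperiodicity nor a relation between $\varepsilon$ and $\mu$.

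The covariance in [16, (4.16)] has $\nu_i\nu_j$ in place of $\nu_i(P^l)_{ij}$ for every $l\ge0$, and it is not correct in general. Take two states, $p_{ij}=1/2$, $Q=0$, independent symmetric signs $\xi_n$, and $f=-x+(-1)^i\xi$. That formula gives $0$. However, the variables $(-1)^{\theta_n}\xi_n$ are independent symmetric signs, so the covariance is $1$, as (4.5) states. The last sum in [16, (4.18)] is not negligible.

### 4.4 Transition matrices $P+\varepsilon Q$

**Theorem 3** *Let $P$ be any $m_0\times m_0$ transition matrix, and let $Q$ be a generator such that $P+\varepsilon Q$ is an irreducible transition matrix for small $\varepsilon>0$. Let $\varepsilon=c\mu^\gamma$ with $c,\gamma>0$. Label the states so that $\nu_1>0$, and assume $\mu\tau_\mu\to0$, (A2) and (A3).*

*Then (A1) holds. Moreover, $\beta_\mu\to0$, so that all limits in Theorem 2 are diffusions, unless*

$$\gamma=1/k\quad\text{for an integer }k\text{ with }2\le k\le2m_0/3.\tag{4.22}$$

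*For every $\gamma$ in (4.22) and every $c>0$, there is such a model on $m_0$ states with $\liminf\beta_\mu>0$.*

*Proof* The stationary probabilities and mean hitting times are rational functions of $\varepsilon$. Hence $\nu^\mu$ converges, each nonzero flux is asymptotic to a constant times an integer power of $\varepsilon$, and $\tau_\mu\asymp\varepsilon^{-r}$ for an integer $r\ge0$. This proves (A1).

Suppose that $\beta_\mu\not\to0$. Then $\mathcal R\ne\emptyset$, so some flux between $\mathcal C$ and $\mathcal R$ has exact order $\mu$. Thus $\gamma=1/k$ for a positive integer $k$, and $\mu\tau_\mu\to0$ gives $r<k$. If $k=1$, then $r=0$, which contradicts (4.21). Hence $k\ge2$.

Every nonzero transition probability is at least $\varepsilon/K$. A shortest path from state 1 out of $\mathcal C$ has at most $|\mathcal C|$ steps, so its last step has flux at least $\varepsilon^{|\mathcal C|}/K$. Since $\Phi(\mathcal C)=O(\varepsilon^k)$, we get $|\mathcal C|\ge k$.

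Put $n=m_0-|\mathcal C|$. From any state, the core is reached within $n$ steps with probability at least $\varepsilon^n/K$. Thus $\mathbb E_jH_{\mathcal C}^2\le K\varepsilon^{-2n}$, and (4.21) forces $2n\ge k$. Therefore $m_0\ge3k/2$.

For the last assertion, let $r=\lceil k/2\rceil$, so that $r<k$ and $k+r\le m_0$. Take a birth–death chain whose edges $(i,i+1)$ have the following probabilities, listed from state 1 onward.

| Number of edges | Up | Down |
|---|---|---|
| $m_0-k-r$ | $1/4$ | $1/4$ |
| $k-1$ | $\varepsilon$ | $1/4$ |
| $1$ | $\varepsilon$ | $\varepsilon$ |
| $r-1$ | $1/4$ | $\varepsilon$ |

By detailed balance, the edge in the third row has flux of order $\varepsilon^k\asymp\mu$, and all other edges have flux at least $\varepsilon^{k-1}/K$. That edge therefore separates $\mathcal C$ from $\mathcal R$, and $\mathcal D=\mathcal M$. Also,

$$\nu^\mu_{m_0}\asymp\varepsilon^{k-r},\qquad\tau_\mu=1+\sum_{i<m_0}\frac{\nu^\mu(\{j>i\})}{F_{i,i+1}}\asymp\varepsilon^{-r}=o(1/\mu).$$

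Take $f=-x+I_{\{i=m_0\}}$. Summing the Poisson equation over $j>i$ against $\nu^\mu$ gives

$$F_{i,i+1}\big(\chi(i+1)-\chi(i)\big)=\nu^\mu_{m_0}\,\nu^\mu(\{j\le i\})\asymp\varepsilon^{k-r}.$$

The separating edge has energy of order $\varepsilon^{k-2r}$, which is bounded away from zero. Every other edge has energy of smaller order. Hence $\liminf\beta_\mu>0$. □

## 5 Iterate averaging

Consider the average over a window of $t/\mu$ steps,

$$X^\mu(t)=\frac\mu t\sum_{k<t/\mu}x_{n_\mu+k}.$$

**Corollary 2** *Under (A1)–(A3) and (4.13), for each $t>0$, the vector $(X^\mu(t)-x_*^\mu)/s_\mu$ converges in distribution to $t^{-1}A^{-1}[u(t)-u(0)-\ell(t)]$, where $\ell(0)=0$. As $t\to\infty$, the covariance of this limit is*

$$\frac1tA^{-1}\Big(\Sigma+\int yy'\,\Pi(dy)\Big)(A^{-1})'+O(t^{-2}).$$

*Proof* By Theorem 2(i) and (4.18), $t^{-1}\int_0^tu^\mu(r)dr$ converges in distribution to $t^{-1}\int_0^tu(r)dr$. Integrating (4.16) identifies this limit. The covariance formula follows because $u(t)-u(0)$ has bounded variance and bounded covariance with $\ell(t)$. □

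## 6 Example and discussion

### 6.1 An LMS algorithm with three regimes

Let $y_n=I_{\{\theta_n=3\}}+\xi_n$, where the $\xi_n$ are bounded, centered and i.i.d. with variance $\varsigma^2$. Consider $x_{n+1}=x_n+\mu(y_n-x_n)$, with

$$P+\varepsilon Q=\begin{pmatrix}1-\varepsilon&\varepsilon&0\\ 1/2&(1-\varepsilon)/2&\varepsilon/2\\ \varepsilon&0&1-\varepsilon\end{pmatrix},\qquad\varepsilon=c\mu^\gamma,\quad0<\gamma<1 .$$

Here $\tau_\mu\sim1/\varepsilon$, $\nu_3^\mu\sim\varepsilon$, $F_{12}\sim F_{21}\sim\varepsilon$, and $F_{23}=F_{31}\sim\varepsilon^2$.

If $\gamma>1/2$, then $\mathcal C=\mathcal D=\{1,2\}$, $x_*^\mu=0$ and $\chi=0$. If $\gamma\le1/2$, then $\mathcal D=\mathcal M$, $x_*^\mu=\nu_3^\mu$, $\chi(2)\to1$, $\chi(3)\sim1/\varepsilon$ and $\mathcal E(\chi)\to2$. For $\gamma<1/2$, the core is all of $\mathcal M$.

For $\gamma=1/2$, we have $\mathcal R=\{3\}$ and $\beta_\mu\to2/3$. In units of $\sqrt\mu$, jumps arrive at rate $c^2$ and are exponential with mean $1/c$. Before compensation, their contribution $\mathsf G$ to the stationary error has logarithmic characteristic function

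$$c^2\int_0^\infty\Big(\frac1{1-\mathrm ize^{-t}/c}-1\Big)dt=-c^2\log(1-\mathrm iz/c).$$

So $\mathsf G$ is gamma distributed with shape $c^2$ and rate $c$. Theorem 2 gives, with independent summands,

$$\frac{x_{n_\mu}-x_*^\mu}{\sqrt\mu}\Longrightarrow
\begin{cases}N(0,\varsigma^2/2+1),&0<\gamma<1/2,\\ N(0,\varsigma^2/2)+\mathsf G-c,&\gamma=1/2,\\ N(0,\varsigma^2/2),&1/2<\gamma<1.\end{cases}$$

The exponent $1/2$, which plays no role when $P$ is irreducible, is a true threshold for this reducible $P$.

### 6.2 Discussion and extensions

The condition $\mu\tau_\mu\to0$ is needed for averaging from every initial state. If $i$ maximizes $t^*=\mathbb E_iH_1$, then $t^*\le n+t^*\mathbb P_i(H_1>n)$. With probability at least $1/2$, the chain started at $i$ therefore avoids state 1 for $t^*/2$ steps, although $\nu_1>0$.

Condition (A1)(c) cannot simply be deleted. Take two states with $p_{12}=\mu/\sqrt{\log(1/\mu)}$ and $p_{21}=\mu^{3/4}$, and let $f=-x+I_{\{i=2\}}$ and $x_0=0$. Then $\mathcal D=\{1\}$, $x_*^\mu=0$ and $s_\mu=\sqrt\mu$. With probability tending to one, the last $\mu^{-1}\log^{3/4}(1/\mu)$ steps before $n_\mu$ include at least $\mu^{-2/3}$ steps in state 2. On that event $x_{n_\mu}\ge\mu^{1/3+o(1)}$, so $u^\mu(0)\to\infty$ in probability.

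Our regularity assumptions are not identical to those of [16]. We assume a global bound on $f_x$, and we use the uniform mixing condition suggested in [16, Remark 4] in place of the abstract noise conditions there. Unbounded noise, transition probabilities depending on $x_n$, and direction-dependent scalings are not treated. It would also be useful to have a quantitative form of Theorem 2 that reduces to the bounds of [14,18] for a fixed chain.
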